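# RECTIFIABILITY OF HARMONIC MEASURE FOR ALMOST EVERY INACTIVE SET OF THE OBSTACLE PROBLEM WITH INTEGRABLE DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bouligand generalized derivative of Rauls and Ulbrich for the obstacle problem solves a Dirichlet problem on the inactive set, which can be an arbitrary open set even for smooth data. For the Laplacian and locally integrable data, we prove that after almost every shift of the control in a strictly positive $L^2$ direction, the flux of this Dirichlet problem is a surface density on a rectifiable set. No continuity, boundedness or sign of the load is required. The result follows from a theorem of Sard type for an arbitrary increasing family of open or quasi-open subsets of a bounded set: outside a single Lebesgue null set, the harmonic measure of almost every member is rectifiable. The conclusion does not extend to the whole free boundary. We construct a planar problem with a constant obstacle and a bounded, uniformly negative load whose free boundary has non-$\sigma$-finite length for every shift in an interval.

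**Key words.** obstacle problem, Bouligand generalized differential, harmonic measure, rectifiability, generic regularity, quasi-open sets

**AMS subject classifications.** 35R35, 31B15, 49J40, 49J52, 28A75

## 1. Introduction

We study the sets on which derivatives of the obstacle problem

$$
\text{Find } y\in K_\psi,\qquad \langle-\Delta y-u,z-y\rangle\ge0\quad\text{for all } z\in K_\psi \tag{1.1}
$$

have to be computed. The set $\Omega\subset\mathbb R^d$, $d\ge2$, is open and bounded, and $u\in H^{-1}(\Omega)$. The obstacle $\psi$ is quasi upper-semicontinuous, and $K_\psi=\{z\in H_0^1(\Omega):z\ge\psi\text{ q.e.}\}$ is assumed nonempty. We write $S(u)$ for the solution, $I(u)=\{S(u)>\psi\}$ for the inactive set and $A(u)=\Omega\setminus I(u)$ for the active set.

For a quasi-open set $I\subset\Omega$, let $G_Ik\in H_0^1(I)$ solve the Dirichlet problem $-\Delta\xi=k$ on $I$. Rauls and Ulbrich [20] proved that

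$$\Xi(u):=G_{I(u)}$$

is a Bouligand generalized derivative of $S$ at every $u$, and that $\Xi(u_n)\to\Xi(u)$ strongly if $u_n\uparrow u$. They point out that an irregular active set makes $\Xi(u)$ hard to evaluate, and they suggest lowering the control slightly to obtain a better set.

Nothing can be said at a fixed control. Every open set $I\subset\Omega$ is the positivity set of a smooth function $0\le y\in H_0^1(\Omega)$, so $I=I(u)$ for $\psi=0$ and $u=-\Delta y$. The harmonic measure of an open set can be singular with respect to $\mathcal H^{d-1}$ [18], and in space it can have dimension larger than two [24]. Moreover, controls are typically just $L^2$ functions, to which the regularity theory of free boundaries does not apply.

We show that the suggestion is nevertheless correct for the part of the active set that carries the flux of the Dirichlet problem. The following is a special case of Theorem 5.4.

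**Theorem 1.1.** *Assume $\psi\in H^1(\Omega)$ and $\Delta\psi+u\in L^1_{\rm loc}(\Omega)$. Let $h\in L^2(\Omega)$ be positive a.e. For almost every $t\in\mathbb R$ there is a rectifiable set $R_t\subset A(u+th)$ such that, for every $k\in L^2(\Omega)$, the function $\xi=\Xi(u+th)k$ satisfies*

$$-\Delta\xi=k\chi_{I(u+th)}-a_k\,\mathcal H^{d-1}|_{R_t}\quad\text{in }\Omega$$

*with a locally integrable density $a_k$.*

Behind this lies a statement in which no obstacle occurs. Theorem 5.2 gives it for quasi-open sets, with a formula for the density.

**Theorem 1.2.** *Let $(I_t)_{0<t<1}$ be an increasing family of open subsets of a bounded set in $\mathbb R^d$, with harmonic measures $\omega_t^x$. There is a Borel set $N$ of Lebesgue measure zero such that, for almost every $t$ and every $x\in I_t$, the restriction of $\omega_t^x$ to $\mathbb R^d\setminus N$ is a rectifiable measure.*

Thus the purely unrectifiable parts of the harmonic measures of nested domains always average to a singular measure. One cannot replace harmonic measure by the entire free boundary, even for nondegenerate bounded loads.

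**Theorem 1.3.** *Let $\Omega=B_4\subset\mathbb R^2$ and $\psi=-1/2$. There are $u\in L^\infty(\Omega)$, $\lambda>0$ and a nondegenerate interval $J$ such that, for every $t\in J$, we have $u+t\le-\lambda$ a.e., and the free boundary $\Omega\cap\partial I(u+t)$ is not $\sigma$-finite for $\mathcal H^1$.*

We now relate these results to earlier work. For controls in $H^{-1}(\Omega)$, Rauls and Wachsmuth [21] describe Bouligand differentials of $S$ through quasi-open sets and capacitary measures, and Alphonse and Wachsmuth [1] reach such derivatives by penalization. These works do not address the geometry of the sets.

The classical results on finite perimeter and regularity of free boundaries [4, 6, 7] require a regular load of strict sign. Blank [3] showed that Dini continuity gives $C^1$ regularity near regular points, and that continuity does not suffice. For constant loads, singular points are absent for almost every member of a strictly monotone family in low dimensions; see Monneau [19], Figalli, Ros-Oton and Serra [11], and Kim [16]. The velocity of smooth free boundaries is computed in [22], and arrival times of Hele-Shaw flows are studied in [8, 9]. In our setting neither the load nor the family of sets has such regularity.

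For a single domain, absolute continuity of harmonic measure with respect to $\mathcal H^{d-1}$ on a set of finite measure implies rectifiability [2]. Here absolute continuity is part of the conclusion, and we do not use that result.

Our proof has two main steps.

1. For bounded loads, the time at which a point becomes inactive is Lipschitz on large sets wherever the load does not degenerate. We derive this from a Bessel inequality for nested Dirichlet problems. For smooth foliations, the corresponding identity is a form of Hadamard's variational formula due to Hedenmalm and Nieminen [14]. Our use of maximal functions follows the pattern of the measure estimates in [5].
2. The arrival time of an arbitrary family agrees, outside a set of small volume, with the arrival time of an obstacle problem with bounded load. This truncation is a time-dependent relative of partial balayage [13]. It plays the role of a Calderón–Zygmund decomposition.

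Section 2 introduces the flux of a Dirichlet problem on a quasi-open set. Section 3 treats arrival times and proves the Bessel inequality. The Lipschitz estimate is the subject of section 4. Section 5 contains the truncation, the main result and its consequences for generalized derivatives and adjoint states. Theorem 1.3 is proved in section 6.

**Rectifiable sets and measures.** We use the following terminology.

**Definition 1.4.** *A Borel set is rectifiable if countably many $C^1$ hypersurfaces cover it. A signed Radon measure is rectifiable if it has the form $a\,\mathcal H^{d-1}|_R$ with $R$ rectifiable. A function $T$ is countably Lipschitz on $W$ if $W$ is, up to a Lebesgue null set, a countable union of measurable sets on each of which $T$ is Lipschitz.*

*Remark 1.5.* If $T$ is countably Lipschitz on $W$, it has an approximate gradient $\nabla T$ a.e. on $W$. The pieces can be taken compact and disjoint, and such that $T$ and $\nabla T$ agree on each of them with a $C^1$ function and its gradient [10, Sect. 3.1].

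## 2. Dirichlet problems on quasi-open sets

We equip $H_0^1(\Omega)$ with the norm $\|\nabla v\|_{L^2}$. Functions are represented quasi-continuously, and quasi-open sets by Borel sets. We use three standard facts; see [20, 21, 23].

- $H_0^1(I)$ consists of the functions in $H_0^1(\Omega)$ that vanish q.e. outside $I$.
- $G_Ik$ is nonnegative and increasing in $I$ for $k\ge0$, and $\{G_I1>0\}=I$ up to capacity zero.
- A nonnegative element of $H^{-1}(\Omega)$ is a Radon measure that vanishes on sets of capacity zero and acts by integration.

### 2.1. The flux

For $k\in L^2(\Omega)$, we define the *flux* as the element

$$\sigma_I^k:=\Delta G_Ik+k\chi_I\in H^{-1}(\Omega),\qquad \sigma_I:=\sigma_I^1 .$$

The first lemma is a form of Kato's inequality.

**Lemma 2.1.** *Let $0\le v\in H^1(\Omega)$. Suppose that $\Delta v$ is a signed Radon measure that vanishes on sets of capacity zero. Then its restriction to $\{v=0\}$ is nonnegative.*

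*Proof.* By mollification and dominated convergence, $\Delta v$ acts by integration on bounded $H^1$ functions with compact support. For $0\le\varphi\in C_c^\infty(\Omega)$, this gives

$$\int\varphi(1-v/\varepsilon)^+\,d\Delta v\ \ge\ -\int(1-v/\varepsilon)^+\nabla v\cdot\nabla\varphi\,dx .$$

Let $\varepsilon\downarrow0$ and use that $\nabla v=0$ a.e. on $\{v=0\}$. ∎

**Lemma 2.2.** *Let $I\subset\tilde I$ be quasi-open and let $h,k\in L^2(\Omega)$ with $h\ge0$.*

*a) $\sigma_I^h$ is a nonnegative measure concentrated on $\Omega\setminus I$.*

*b) If $k=0$ a.e. on $\{h=0\}$, then $\sigma_I^k\ll\sigma_I^h$.*

*c) $\sigma_I\le\sigma_{\tilde I}$ on $\Omega\setminus\tilde I$.*

*Proof.* a) Test the equation for $\xi=G_Ih$ with $\varphi\min(\xi/\varepsilon,1)$, where $0\le\varphi\in C_c^\infty(\Omega)$. In the limit, $\int\nabla\xi\cdot\nabla\varphi\le\int_Ih\varphi$, so $\sigma_I^h\ge0$. This measure annihilates $G_I1$, which is positive q.e. on $I$.

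b) We may assume $k\ge0$. For $k_n=\min(k,nh)$ we have $\sigma_I^{k_n}\le n\sigma_I^h$. The nonnegative measures $\sigma_I^k-\sigma_I^{k_n}$ tend to zero in $H^{-1}(\Omega)$, hence in mass on compact sets.

c) Apply Lemma 2.1 to $v=G_{\tilde I}1-G_I1$. It vanishes q.e. outside $\tilde I$, and $\Delta v=\sigma_{\tilde I}-\sigma_I-\chi_{\tilde I\setminus I}$. ∎

*Remark 2.3.* Let $I$ be open and $\varphi\in C_c^\infty(\Omega)$. The harmonic function on $I$ with boundary data $\varphi$ is $\varphi+G_I\Delta\varphi$, and its integral over $I$ is $\langle\sigma_I,\varphi\rangle$. Hence $\sigma_I=\int_I\omega_I^x\,dx$ on $\Omega$. By Harnack's inequality, $\omega_I^x|_\Omega\ll\sigma_I$ for every $x\in I$.

### 2.2. A barrier

**Lemma 2.4.** *Let $O\subset B_r$ be open and let $k,m\ge0$ be constants. Suppose that $v\in H^1(B_r)$ satisfies $v\le m$ in $B_r$, $v\le0$ q.e. on $B_r\setminus O$, and $-\Delta v\le k$ in $O$. Then*

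$$v\le(k+C(d)\,m r^{-2})\,G_O1\quad\text{in }B_{r/2}.$$

*Proof.* Choose a smooth $\varphi\ge0$ that vanishes on $B_{r/2}$, equals one outside $B_{3r/4}$ and satisfies $|\Delta\varphi|\le Cr^{-2}$. The function $v-m\varphi-(k+Cmr^{-2})G_O1$ is subharmonic in $O$. Its positive part lies in $H_0^1(O)$ and therefore vanishes. ∎

## 3. The arrival time for bounded loads

Let $f\colon\mathbb R\to H^{-1}(\Omega)$ be Lipschitz, continuously differentiable and increasing. Then $S\circ f$ is an increasing Lipschitz curve in $H_0^1(\Omega)$, so it is differentiable a.e. By [20, Lem. 3.7], its derivative is $G_{I(f(t))}f'(t)$ wherever it exists. Consequently,

$$S(f(t))-S(f(s))=\int_s^tG_{I(f(\tau))}f'(\tau)\,d\tau. \tag{3.1}$$

### 3.1. The model family

For $g\in L^\infty(\Omega)$, let $w_t$ solve (1.1) with $\psi=0$ and $u=t-g$. It is classical [17] that $w_t\in W^{2,q}_{\rm loc}(\Omega)$ for all $q<\infty$. With $I_t=\{w_t>0\}$ and $A_t=\Omega\setminus I_t$, we have

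$$\Delta w_t=(g-t)\chi_{I_t},\qquad g\ge t\ \text{ a.e. on }A_t. \tag{3.2}$$

By comparison, $t\mapsto w_t(x)$ is increasing and Lipschitz. The *arrival time*

$$T(x):=\inf\{t:w_t(x)>0\}$$

lies between $\operatorname{ess\,inf}g$ and $\operatorname{ess\,sup}g$, and $I_t=\{T<t\}$. We put

$$\xi_t=G_{I_t}1,\qquad\sigma_t=\sigma_{I_t},\qquad\gamma=g-T.$$

By (3.2), $\gamma\ge0$ a.e. By (3.1),

$$(t-s)\xi_s\le w_t-w_s\le(t-s)\xi_t\qquad\text{for }s<t. \tag{3.3}$$

If $g^j\to g$ weakly-$*$ in $L^\infty(\Omega)$, then $g^j\to g$ in $H^{-1}(\Omega)$. Hence $w_t^j\to w_t$ in $H_0^1(\Omega)$, and locally uniformly by interior estimates.

**Lemma 3.1.** *a) For $s<t$ we have $\int_s^t\sigma_\tau\,d\tau=\gamma\chi_{\{s\le T<t\}}\,dx$. For almost every $\tau$, the measure $\sigma_\tau$ is concentrated on $\{T=\tau\}$.*

*b) If $(g^j)$ is bounded in $L^\infty(\Omega)$ and $g^j\to g$ in $L^1(\Omega)$, then $T^j\to T$ in measure.*

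*Proof.* a) By (3.1), the integral equals $\Delta(w_t-w_s)+\int_s^t\chi_{I_\tau}d\tau$. By (3.2), this function vanishes on $I_s$ and on $A_t$, and it equals $(g-t)+(t-T)$ elsewhere. The second assertion follows by using all rational $s<t$.

b) Pointwise convergence of $w_t^j$ gives $\limsup T^j\le T$. Testing the weak $L^2$ convergence $\Delta w_t^j\rightharpoonup\Delta w_t$ with $\chi_{A_t}$ gives $\int_{A_t\cap I_t^j}(g-t)\to0$. Since $g-t\ge T-t\ge0$ a.e. on $A_t$, it follows that $|\{T^j<t<T\}|\to0$ for each $t$. These two facts imply the claim. ∎

### 3.2. A Bessel inequality for smooth loads

In this subsection, $g\in C^\infty(\mathbb R^d)$. We use Caffarelli's theory [6, 7], see also [3], in the following form. Let $x\in\Omega\cap\partial I_t$ and $g(x)>t$. Then either $A_t$ has density zero at $x$, or $x$ is *regular*. The latter means that, for some unit vector $\nu(x)$,

$$s^{-2}w_t(x+sz)\to\tfrac12(g(x)-t)\,(z\cdot\nu(x))_+^2\quad\text{in }C^1_{\rm loc}(\mathbb R^d)\text{ as }s\downarrow0. \tag{3.4}$$

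Closeness to such a half-space solution at one small scale implies $C^{1,\alpha}$ regularity of the free boundary, with uniform bounds. Hence, near a regular point, the sets $I_\tau$ with $\tau$ close to $t$ are epigraphs with uniformly bounded $C^{1,\alpha}$ norms.

Let $\mathcal R$ be the set of points $x\in\{g>T\}$ that are regular points of $\partial I_{T(x)}$.

**Lemma 3.2.** *Almost every point of $\{g>T\}$ belongs to $\mathcal R$.*

*Proof.* Let $g(x)>T(x)$. For $t$ slightly larger than $T(x)$ and small $r$, the usual nondegeneracy estimate gives $\sup_{B_r(x)}w_t\ge cr^2$, with $c>0$ independent of $t$ and $r$. Thus $x\in\partial I_{T(x)}$.

If $x\notin\mathcal R$, then $x$ belongs to one of the sets

$$E_n=\{x:|\{T\ge T(x)\}\cap B_r(x)|\le2^{-d-3}|B_r|\text{ for all }r<1/n\}.$$

Suppose $|E_n|>0$. Choose a ball $B$ of radius $r<1/(2n)$ with $|E_n\cap B|\ge|B|/2$. Choose $x\in E_n\cap B$ such that $T(x)$ does not exceed a median of $T$ on $E_n\cap B$. Then $\{T\ge T(x)\}\cap B_{2r}(x)$ has measure at least $|B|/4=2^{-d-2}|B_{2r}|$, a contradiction. ∎

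For open $D\subset\Omega$ and $F\in L^\infty(D)$, define

$$U_DF(x):=\lim_{s\downarrow0}\frac1s\,\big(G_{D\cap I_{T(x)}}F\big)(x+s\nu(x)),\qquad x\in D\cap\mathcal R,$$

and set $U_DF=0$ elsewhere. The limit exists by boundary regularity [12, Cor. 8.36]. It is the normal derivative at $x$, taken at the moment when the free boundary passes through $x$. The operator $U_D$ is linear and positive.

**Lemma 3.3.** *We have $\|U_DF\|_{L^2(D)}\le\|F\|_{H^{-1}(D)}$.*

*Proof.* The functions $v_t=G_{D\cap I_t}F$ are the orthogonal projections of $G_DF$ onto nested subspaces of $H_0^1(D)$. Their increments are orthogonal, and $t\mapsto v_t$ is continuous outside a countable set.

Let $\tau_n(x)$ be the smallest multiple of $1/n$ that exceeds $T(x)$. Since $\nabla v_t=0$ a.e. on $A_t$,

$$\int_D|\nabla v_{\tau_n(x)}(x)|^2dx\le\sum_{i\in\mathbb Z}\|v_{i/n}-v_{(i-1)/n}\|^2_{H_0^1(D)}\le\|F\|_{H^{-1}(D)}^2 .$$

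Each set $\mathcal R\cap\{T=t\}$ is null. So for almost every $x\in D\cap\mathcal R$, the map $t\mapsto v_t$ is continuous at $T(x)$. Fix such a point. Uniform boundary regularity gives

$$|\nabla v_t(x)-\nabla v_t(x+s\nu)|\le C_xs^\alpha$$

for small $s>0$ and for $t\ge T(x)$ close to $T(x)$, where gradients are taken from inside $I_t$. For fixed $s$, the difference $v_t-v_{T(x)}$ is harmonic near $x+s\nu$, so its gradient there tends to zero as $t\downarrow T(x)$. Hence $\nabla v_{\tau_n(x)}(x)\to U_DF(x)\nu(x)$. Fatou's lemma completes the proof. ∎

## 4. A Lipschitz estimate on large sets

The constants in the next proposition do not depend on the smoothness or on pointwise bounds of $g$. We set $p=2d$ and write $(v)_B$ for the mean of $v$ over $B$.

**Proposition 4.1.** *There are $\eta,C>0$, depending only on $d$, with the following property. Let $g\in C^\infty(\mathbb R^d)$, $B=B_{2r}(x_0)\Subset\Omega$ and $0<t_1-t_0\le\gamma_0/4$. Assume*

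$$\big(|g-t_0-\gamma_0|^p\big)_B\le(\eta\gamma_0)^p,\qquad|B\setminus\{t_0<T<t_1\}|\le\eta|B|. \tag{4.1}$$

*a) $T$ is Lipschitz with constant $C(t_1-t_0)/r$ on a set that fills at least half of $B_{r/16}(x_0)$.*

*b) $\displaystyle\int_{B_r(x_0)}(U_\Omega1)^2dx\ge\frac{\gamma_0^2\,r^{d+2}}{C(t_1-t_0)^2}$.*

*Proof.* We rescale, replacing $w_t$ by $\gamma_0^{-1}r^{-2}w_{t_0+\gamma_0t}(x_0+r\,\cdot)$. Then $x_0=0$, $r=\gamma_0=1$, $t_0=0$ and $t_1=\delta\le1/4$. The constants $c,C$ below depend only on $d$. Put

$$U=U_{B_1},\qquad Z=B_1\cap\mathcal R\cap\{0<T<\delta\}\cap\{g\ge3/4\},$$

$$\zeta_t=G_{B_1\cap I_t}\chi_Z,\qquad b=U\chi_Z .$$

By (4.1) and Lemma 3.2, $|B_1\setminus Z|\le C\eta$.

*Step 1: $b$ is bounded below outside a small set.* Let $x\in Z\cap B_{1/2}$, $\tau=T(x)$ and $O=B_1\cap I_\tau$. We have $w_\tau\ge0$, $w_\tau(x)=0$ and $\|\Delta w_\tau\|_{L^p(B_2)}\le C$. Harnack's inequality and interior estimates yield $m:=\sup_{B_1}|\nabla w_\tau|\le C$.

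The function $v=\partial_iw_\tau+G_O\partial_ig$ belongs to $H^1(B_1)$, is harmonic in $O$, and vanishes q.e. on $B_1\setminus O$. Since $(\pm v-m)^+\le|G_O\partial_ig|$, these positive parts lie in $H_0^1(O)$. Hence $|v|\le m$, and Lemma 2.4 gives $|v|\le CG_O1$ in $B_{1/2}$.

Evaluate this inequality at $x+s\nu(x)$, divide by $s$, and use (3.4). We obtain

$$\tfrac12\le g(x)-T(x)\le C\,U1(x)+\sum_i|U\partial_ig(x)|.$$

Now split $U1=b+U\chi_{B_1\setminus Z}$ and define

$$e=2C\,U\chi_{B_1\setminus Z}+2\sum_i|U\partial_ig|+\chi_{B_1\setminus Z}.$$

Since $\|\partial_ig\|_{H^{-1}(B_1)}\le\|g-1\|_{L^2(B_1)}$, Lemma 3.3 shows that

$$1\le Cb\chi_Z+e\ \text{ in }B_{1/2},\qquad\|e\|_{L^2(B_1)}^2\le C\eta. \tag{4.2}$$

*Step 2: comparison with $\xi_t$.* For $0<t\le\delta$, the function $v=t\xi_t-(w_t-w_0)$ is nonnegative by (3.3). By (3.2), it satisfies $-\Delta v=g\chi_{A_0}\ge\frac34\chi_Z$ in $I_t$. Therefore

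$$\delta\,\xi_t\ge\tfrac34\zeta_t. \tag{4.3}$$

In particular, $\delta\,U_\Omega1\ge\frac34b$ on $Z$. For small $\eta$, this and (4.2) prove b).

*Step 3: growth at good points.* Let $\mathcal M$ be the Hardy–Littlewood maximal operator. For $\varepsilon\in(0,1)$, let $E$ be the set of points of $Z\cap B_{1/16}$ at which

$$\mathcal Me\le\varepsilon,\qquad\mathcal M(|g-1|^p\chi_{B_2})\le\varepsilon^p .$$

We will choose $\varepsilon$ depending only on $d$. Once it is fixed, the maximal inequality gives $|E|\ge|B_{1/16}|/2$ for small $\eta$.

Let $x,y\in E$ with $t=T(x)<t'=T(y)$, and put $\rho=|x-y|<1/8$. Since $w_{t'}(y)=0$, Harnack's inequality on $B_{4\rho}(y)$ and interior estimates give

$$w_t\le w_{t'}\le C\rho^2\ \text{ in }B_{2\rho}(x),\qquad|\nabla w_t|\le C\rho\ \text{ in }B_{3\rho/2}(x). \tag{4.4}$$

We claim that $\sup_{B_\rho(x)}w_t>\rho^2/(16d)$. Suppose not. Let $\bar w\ge0$ solve $\Delta\bar w=(1-t)\chi_{\{\bar w>0\}}$ in $B_\rho(x)$ with the boundary values of $w_t$. Then $\bar w\le\rho^2/(16d)$. If $\bar w$ were positive somewhere in $B_{\rho/2}(x)$, nondegeneracy would give $\sup\bar w\ge3\rho^2/(32d)$. So $\bar w=0$ on $B_{\rho/2}(x)$. By comparison,

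$$|w_t-\bar w|\le G_{B_\rho(x)}|g-1|\le C\varepsilon\rho^2 .$$

For small $\varepsilon$, the supposed bound therefore holds with $\rho/2$ in place of $\rho$. Iterating contradicts (3.4), because $g(x)-t\ge1/2$.

The claim and (4.4) provide a point $z$ and a radius $s=\theta\rho$, with $\theta=\theta(d)>0$ independent of $\varepsilon$, such that

$$B_{4s}(z)\subset I_t\cap B_{2\rho}(x)\subset B_{1/2}.$$

*Step 4: the Lipschitz bound.* We require $(2/\theta)^d\varepsilon\le1/2$, so that $(e)_{B_s(z)}\le1/2$. By (4.2) and the definition of $e$,

$$(b)_{B_s(z)}\ge c,\qquad|Z\cap B_s(z)|\ge|B_s|/2 .$$

The second inequality gives $\zeta_t(z)\ge(G_{B_{4s}(z)}\chi_Z)(z)\ge cs^2$. By Harnack's inequality, $\zeta_\tau\le\zeta_t\le C\zeta_t(z)$ on $B'=B_{2s}(z)$ for all $\tau<t$. Lemma 2.4 then yields

$$\zeta_\tau\le Cs^{-2}\zeta_t(z)\,G_{B'\cap I_\tau}1\quad\text{in }B_s(z).$$

Every point of $B_s(z)$ has arrival time less than $t$. Taking normal derivatives, we find $b\le Cs^{-2}\zeta_t(z)\,U_{B'}1$ there. Lemma 3.3 and $\|1\|^2_{H^{-1}(B')}=Cs^{d+2}$ give $(U_{B'}1)_{B_s(z)}\le Cs$. It follows that $\zeta_t(z)\ge cs$.

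Finally, (4.4), (3.3) and (4.3) imply

$$C\rho^2\ge w_{t'}(z)\ge(t'-t)\,\xi_t(z)\ge c\,(t'-t)\rho/\delta .$$

Thus $T(y)-T(x)\le C\delta|x-y|$, which is a). ∎

**Corollary 4.2.** *For every $g\in L^\infty(\Omega)$, the arrival time is countably Lipschitz on $\{\gamma>0\}$, and*

$$\int_{\{\gamma>0\}}\frac{\gamma^2}{|\nabla T|^2}\,dx\le C(d)\,\|1\|^2_{H^{-1}(\Omega)}. \tag{4.5}$$

*In particular, $\nabla T\ne0$ a.e. on $\{\gamma>0\}$.*

*Proof.* Choose uniformly bounded smooth functions $g^j\to g$ in $L^p(\Omega)$. By Lemmas 3.1 and 3.3, we can pass to a subsequence such that $T^j\to T$ a.e. and such that $(U^j_\Omega1)^2dx$ converges weakly-$*$ to a measure $\mathcal E$ of mass at most $\|1\|_{H^{-1}(\Omega)}^2$.

Let $x_0\in\{\gamma>0\}$ be a Lebesgue point of $g$ and $T$. Take $t_{0,1}=T(x_0)\mp\gamma(x_0)/10$ and $\gamma_0=g(x_0)-t_0$. For each small $r$, condition (4.1) holds for $g$ with $\eta/2$, hence for $g^j$ with $\eta$ when $j$ is large.

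Let $E^j$ be the sets from Proposition 4.1 a). The functions $T^j|_{E^j}$ have uniformly bounded, uniformly Lipschitz extensions, and a subsequence of these converges uniformly. The limit equals $T$ a.e. on $\limsup E^j$, taken along this subsequence. So $T$ is Lipschitz on a set that fills at least half of $B_{r/16}(x_0)$.

Among the countable unions of measurable sets on which $T$ is Lipschitz, choose one, $W$, of maximal measure. By the preceding paragraph, no such point $x_0$ is a density point of $\{\gamma>0\}\setminus W$. Hence this set is null.

Now assume also that $T$ is approximately differentiable at $x_0$, and let $L>|\nabla T(x_0)|$. For small $r$, condition (4.1) holds with $\eta/2$ for $t_{0,1}=T(x_0)\mp2Lr$ and $\gamma_0=g(x_0)-t_0$. Applying Proposition 4.1 b) to $g^j$ gives

$$\mathcal E\big(\overline{B_r(x_0)}\big)\ge c\,\gamma(x_0)^2L^{-2}r^d .$$

Differentiation of $\mathcal E$ with respect to Lebesgue measure proves (4.5). ∎

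## 5. Rectifiability of the flux

From now on, $J$ is a bounded open interval and $(I_t)_{t\in J}$ is an arbitrary family of quasi-open subsets of $\Omega$, increasing up to capacity zero. We again write $\xi_t=G_{I_t}1$ and $\sigma_t=\sigma_{I_t}$. With $\inf\emptyset=\infty$, we define

$$T(x):=\inf\{q\in\mathbb Q\cap J:x\in I_q\}.$$

As in Lemma 3.3, the map $t\mapsto\xi_t$ is continuous outside a countable set. For $s<t$ we have $I_s\subset\{T<t\}\subset I_t$ up to capacity zero. At a continuity point, this gives $G_{\{T<t\}}1=\xi_t$, so $\{T<t\}$ and $I_t$ agree up to capacity zero. Our results concern almost every $t$, so we may assume $I_t=\{T<t\}$ for all $t\in J$. By translation we may also assume $J=(0,\ell)$.

### 5.1. Truncation of an increasing family

Objects belonging to a model family of section 3.1 will carry a tilde.

**Proposition 5.1.** *For every $M>0$ there is $g$ with $0\le g\le M$ whose model family satisfies $I_t\subset\tilde I_t$ up to capacity zero for all $t\in J$, and*

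$$|E_M|\le\frac{\ell\,|\Omega|}M,\qquad\text{where }E_M:=\{\tilde T<\min(T,\ell)\}.$$

*Proof.* On $\mathcal C=\{g\in L^2(\Omega):0\le g\le M\}$, define

$$\Phi(g)=\int_0^\ell\tilde w_t\,\chi_{\{T\ge t\}}\,dt .$$

This map is Lipschitz from the $H^{-1}$ norm to the $L^2$ norm. It is therefore continuous and compact on $\mathcal C$. For each $n$, Schauder's fixed point theorem provides $g_n\in\mathcal C$ with

$$g_n=M\min\big(1,n\Phi(g_n)\big).$$

Let $s\in J$. At a point of $I_s\cap\tilde A^n_s$, we have $\tilde w^n_t=0$ for $t\le s$ and $\chi_{\{T\ge t\}}=0$ for $t\ge s$. Thus $g_n=0$ a.e. on this set. Since $g_n\ge s>0$ a.e. on $\tilde A_s^n$, the set is null.

For $s<t$, it follows from (3.2) that $v=\tilde w_t^n-\tilde w_s^n\ge0$ satisfies $-\Delta v=t-s$ a.e. on $I_s$. As $\Delta v\in L^2(\Omega)$, we can test with $((t-s)\xi_s-v)^+\in H_0^1(I_s)$. This gives

$$\tilde w_t^n\ge v\ge(t-s)\xi_s .$$

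Pass to a subsequence with $g_n\to g$ weakly-$*$. Then $\tilde w_t\ge(t-s)\xi_s$, so $I_s\subset\tilde I_t$ up to capacity zero. Taking the union over rational $s<t$ proves the first assertion.

Next, $0\le(M-g_n)\Phi(g_n)\le M/n$, and $\Phi(g_n)\to\Phi(g)$ in $L^2(\Omega)$. Hence $(M-g)\Phi(g)=0$ a.e. Since $\tilde T\ge0$, we have $\Phi(g)>0$ on $E_M$. So $g=M$ a.e. on $E_M$, which is a subset of $\tilde I_\ell$.

Testing (3.2) with $\min(\tilde w_\ell/\varepsilon,1)$ and letting $\varepsilon\downarrow0$ gives $\int_{\tilde I_\ell}(g-\ell)\le0$. Therefore $M|E_M|\le\ell|\Omega|$. ∎

The function $\tilde\gamma=g-\tilde T$ produced here has no positive lower bound. This is why Corollary 4.2 had to allow degenerate loads.

### 5.2. Main result

**Theorem 5.2.** *Let $(I_t)_{t\in J}$ be an increasing family of quasi-open subsets of $\Omega$. Let $\gamma$ be the density of the absolutely continuous part of the measure $\int_J\sigma_t\,dt$. Then $T$ is countably Lipschitz on $\{\gamma>0\}$, and (4.5) holds.*

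*Moreover, there are a Lebesgue null Borel set $N$ and rectifiable sets $R_t\subset\{T=t\}$ such that*

$$\sigma_t=\frac{\gamma}{|\nabla T|}\,\mathcal H^{d-1}|_{R_t}+\sigma_t|_N\qquad\text{for almost every }t\in J. \tag{5.1}$$

*Proof.* Apply Proposition 5.1 for each $M\in\mathbb N$ and put $N=\bigcap_ME_M$. Then $|N|=0$.

Fix $M$ and $t\in J$. The measure $\sigma_t$ is concentrated on $\{T\ge t\}$, and $\{T\ge t\}\setminus E_M\subset\tilde A_t$. Lemma 2.2 c) gives

$$\sigma_t|_{\Omega\setminus E_M}\le\tilde\sigma_t. \tag{5.2}$$

Integrate in $t$ and use Lemma 3.1 a). Since $M$ is arbitrary, $\int_J\sigma_t\,dt$ is absolutely continuous on $\Omega\setminus N$, where it must equal $\gamma\,dx$. Furthermore, $\gamma\le\tilde\gamma$ a.e. outside $E_M$.

For almost every $t$, Lemma 3.1 a) and (5.2) show that $\sigma_t|_{\Omega\setminus E_M}$ is concentrated on

$$\{\tilde T=t\le T\}\setminus E_M\subset\{\tilde T=T=t\}.$$

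This has two consequences. First, $\sigma_t|_{\Omega\setminus N}$ is concentrated on $\{T=t\}$ for almost every $t$. Second, $T=\tilde T\in J$ a.e. on $\{\gamma>0\}\setminus E_M$.

By Corollary 4.2, $T$ is countably Lipschitz on the latter set, and $\nabla T=\nabla\tilde T$ a.e. there. The integral of $\gamma^2/|\nabla T|^2$ over this set obeys the bound in (4.5), which does not depend on $M$. Letting $M\to\infty$ proves the first assertion.

By Remark 1.5, $\{\gamma>0\}$ agrees up to a null set with a countable disjoint union $R$ of compact sets. On each of them, $T$ coincides with a $C^1$ function whose gradient does not vanish there. The sets $R_t=R\cap\{T=t\}$ are therefore rectifiable. For $\varphi\in C_c(\Omega)$ and $\vartheta\in C_c(J)$, the coarea formula on the pieces of $R$ gives

$$
\int_J\vartheta(t)\int_{\Omega\setminus N}\varphi\,d\sigma_t\,dt
=\int_R\vartheta(T)\,\varphi\,\gamma\,dx
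=\int_J\vartheta(t)\int_{R_t}\frac{\varphi\,\gamma}{|\nabla T|}\,d\mathcal H^{d-1}dt .
$$

Letting $\varphi$ run through a countable determining family yields (5.1). ∎

*Proof of Theorem 1.2.* Let $\Omega$ be a ball that contains the closures of all $I_t$. By Remark 2.3, $\omega_t^x\ll\sigma_t$ for every $x\in I_t$. Now apply (5.1). ∎

*Remark 5.3.* For the model family, $\gamma=g-T$ and $\sigma_t(N)=0$ for almost every $t$. Since $1/|\nabla T|$ is the normal speed of the level sets, (5.1) is then the Hele-Shaw law: the flux density equals $g-t$ times the speed.

### 5.3. The generalized derivative and the adjoint state

We return to (1.1) with a general obstacle.

**Theorem 5.4.** *Let $f\colon\mathbb R\to H^{-1}(\Omega)$ be Lipschitz and continuously differentiable, with $0\le f'(t)\in L^2(\Omega)$ for all $t$. Put $I_t=I(f(t))$ and $\mu_t=-\Delta S(f(t))-f(t)$. Assume that the multiplier $\mu_{t_0}$ is absolutely continuous with respect to Lebesgue measure. This holds if $\psi\in H^1(\Omega)$ and $\Delta\psi+f(t_0)\in L^1_{\rm loc}(\Omega)$.*

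*Then, for almost every $t>t_0$, there is a rectifiable set $R_t\subset\Omega\setminus I_t$ with the following property. For every $k\in L^2(\Omega)$ that vanishes a.e. on $\{f'(t)=0\}$,*

$$-\Delta\,\Xi(f(t))k=k\chi_{I_t}-a_k\,\mathcal H^{d-1}|_{R_t}\quad\text{in }\Omega$$

*with a locally integrable density $a_k$.*

*Proof.* We first check the sufficient condition. The function $w=S(f(t_0))-\psi\ge0$ satisfies $\Delta w=-\mu_{t_0}-(\Delta\psi+f(t_0))$, and $\mu_{t_0}\ge0$ is concentrated on $\{w=0\}$. Lemma 2.1 gives the Lewy–Stampacchia bound $\mu_{t_0}\le|\Delta\psi+f(t_0)|\,dx$.

Apply Theorem 5.2 on $J=(t_0,t_1)$, where $t_1>t_0$ is arbitrary. By (3.1),

$$\int_J\Big(\sigma_{I_t}^{f'(t)}+f'(t)\chi_{\Omega\setminus I_t}\Big)dt=\mu_{t_0}-\mu_{t_1}\le\mu_{t_0}.$$

Both terms of the integrand are nonnegative measures. Hence $\sigma_{I_t}^{f'(t)}(N)=0$ for almost every $t\in J$.

By Lemma 2.2 b), $\sigma_{I_t}^k$ is absolutely continuous with respect to both $\sigma_{I_t}^{f'(t)}$ and $\sigma_t$. So it is absolutely continuous with respect to the first term in (5.1). Since $\sigma_t(I_t)=0$, we may remove $I_t$ from $R_t$. ∎

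Theorem 1.1 is the case $f(t)=u+th$, with $t_0\to-\infty$.

For a continuously differentiable objective $\mathcal J(y,u)$, the Clarke subgradient of [20, Thm. 5.7] is computed from the adjoint state $q(u)=G_{I(u)}\mathcal J_y(S(u),u)$.

**Corollary 5.5.** *Let $\psi\in H^1(\Omega)$ and $\Delta\psi+u\in L^1_{\rm loc}(\Omega)$. Let $\mathcal J$ be continuously differentiable on $H_0^1(\Omega)\times L^2(\Omega)$, let $u\in L^2(\Omega)$, and suppose that $\mathcal J_y$ takes values in $L^2(\Omega)$. Then the flux of $q(u-t)$ is a rectifiable measure for almost every $t>0$, and $q(u-t)\to q(u)$ in $H_0^1(\Omega)$ as $t\downarrow0$.*

*Proof.* The first claim is Theorem 1.1 with $h=1$. The second follows from the strong convergence $\Xi(u-t)\to\Xi(u)$ in [20, Thm. 1.1], the bound $\|\Xi(u-t)\|\le1$, and the continuity of $\mathcal J_y$. ∎

*Remark 5.6.* The hypothesis on the multiplier cannot be dropped. Let $K\Subset\Omega$ be a compact set of positive capacity and dimension less than $d-1$. Let $\psi=1$ on $K$ and $\psi=-\infty$ elsewhere. For every constant control $t\le0$, the active set is $K$ up to capacity zero. Its flux is nonzero and not rectifiable. The same example shows that $N$ is needed in (5.1).

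## 6. An interval of unrectifiable free boundaries

To prove Theorem 1.3, we prescribe the arrival time and read off the load. We then corrugate the level curves repeatedly, in the spirit of Nash–Kuiper constructions, and stop wherever the load would leave a fixed range.

### 6.1. Prescribing the arrival time

Let $\Omega=B_4\subset\mathbb R^2$, $\psi=-1/2$, $Z=\{1\le|x|\le3\}$ and $T_0(x)=3-|x|$. We call $T$ *admissible* if it is smooth on $Z$, has no critical point there, and equals $T_0$ outside a compact subset of $\operatorname{int}Z$.

For admissible $T$, extend the polar angle from $\{|x|=3\}$ to a function $\phi$ that is constant along gradient lines of $T$. Then $(T,\phi)\colon Z\to[0,2]\times\mathbb R/2\pi\mathbb Z$ is a diffeomorphism, and $\nabla\phi\perp\nabla T$. With $\xi_t=G_{\{T<t\}}1$, define the positive continuous functions

$$a(x)=|\nabla\xi_{T(x)}(x)|,\qquad\gamma=a\,|\nabla T|\qquad\text{on }Z .$$

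Let $w_0=\frac12(|x|-3)_+^2$ and $w_t=w_0+\int_0^t\xi_\tau\,d\tau$. Set $g=\Delta w_0\ge1$ for $|x|>3$, $g=\gamma+T$ on $Z$, and $g=2$ on $B_1$. We have $\Delta\xi_\tau=a\mathcal H^1|_{\{T=\tau\}}-\chi_{\{T<\tau\}}$. For $0<t<2$, the coarea formula therefore gives

$$\Delta w_t=(g-t)\chi_{\{T<t\}}.$$

Moreover, $\{w_t>0\}=\{T<t\}$, and $g\ge t$ on $\{T\ge t\}$. Hence $\psi+w_t=S(t-g)$, and the free boundary is $\{T=t\}$.

### 6.2. Corrugation

For $0\le b\le1/4$ and $X\in\mathbb R$, define $s(b,X)$ by $s+b\sin s=X$, and put $P(b,X)=-b\cos s(b,X)$. For $F\in C(0,\infty)$, let

$$\mathcal A_bF(\gamma)=\frac1{2\pi}\int_0^{2\pi}F\Big(\frac\gamma{1+b\cos s}\Big)\,|1+be^{is}|\,ds .$$

**Lemma 6.1.** *Let $T$ be admissible and let $\beta\in C_c^\infty(\operatorname{int}Z)$ with $0\le\beta\le1/4$. For large $n\in\mathbb N$, the function*

$$T^n=T+\frac{|\nabla T|}{n|\nabla\phi|}\,P(\beta,n\phi)$$

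*is admissible, and the angle between $\nabla T^n$ and $\nabla T$ is less than $\pi/6$. With $s_n=s(\beta,n\phi)$, we have*

$$\gamma^n=\frac{\gamma}{1+\beta\cos s_n}+o(1)\quad\text{uniformly on }Z. \tag{6.1}$$

*For $\varphi\in C(Z)$ and $F\in C(0,\infty)$, we have, uniformly in $t\in[0,2]$,*

$$\int_{\{T^n=t\}}\varphi\,F(\gamma^n)\,d\mathcal H^1\to\int_{\{T=t\}}\varphi\,\mathcal A_\beta F(\gamma)\,d\mathcal H^1. \tag{6.2}$$

*Proof.* Differentiation gives

$$\nabla T^n=\nabla T+|\nabla T|\,\frac{\beta\sin s_n}{1+\beta\cos s_n}\,\frac{\nabla\phi}{|\nabla\phi|}+O(1/n).$$

This proves admissibility and the bound on the angle. It also shows that

$$\frac{|\nabla T^n|}{|\nabla T|}=\frac{|1+\beta e^{is_n}|}{1+\beta\cos s_n}+O(1/n). \tag{6.3}$$

We next determine $a^n$. Since $|T^n-T|\le C/n$, we have $\xi_{t-C/n}\le\xi_t^n\le\xi_{t+C/n}$. The domains $\{T<t\}$ vary smoothly, so the maximum principle gives $|\xi_t^n-\xi_t|\le C/n$.

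Take any sequence $x_n\in Z$ and put $t_n=T^n(x_n)$. Along a subsequence, $x_n\to\bar x$ and $s_n(x_n)\to\bar s$ modulo $2\pi$. Let $b=\beta(\bar x)$. Magnify space around $x_n$, and also the function values, by the factor $n|\nabla\phi(\bar x)|$. Up to an isometry, the sets $\{T^n<t_n\}$ converge locally smoothly to

$$D=\{(X,Y):Y>P(b,X)\},$$

and $\xi_{t_n}$ converges to $a(\bar x)Y_+$. By Schauder estimates, a subsequence of the magnified functions $\xi^n_{t_n}$ converges locally in $C^1$ up to the boundary. The limit $V$ is harmonic in $D$ and vanishes on $\partial D$, and $V-a(\bar x)Y$ is bounded.

The map $\Psi(z)=z-ibe^{iz}$ has derivative $1+be^{iz}$, whose real part is positive on the upper half-plane. It maps this half-plane conformally onto $D$, and $x_n$ corresponds in the limit to $\Psi(\bar s)$. The harmonic function $V\circ\Psi-a(\bar x)\operatorname{Im}z$ is bounded and vanishes on the real axis, so it is zero. Thus $a^n(x_n)\to a(\bar x)/|1+be^{i\bar s}|$. Together with (6.3), this proves (6.1).

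For (6.2), parametrize both level curves by $\phi$. Corresponding points are $O(1/n)$ apart, and the ratio of the length elements is given by (6.3) up to $o(1)$. Average over the fast variable $X=n\phi$ and substitute $dX=(1+\beta\cos s)\,ds$. ∎

The next lemma shows that the gain in length outweighs the loss caused by stopping.

**Lemma 6.2.** *Let $\gamma_*>0$. There are $b\in(0,1/4]$, $\kappa>1$ and continuous functions $F,Q\ge0$ on $(0,\infty)$, both positive exactly where $|\log(\gamma/\gamma_*)|<\pi$, such that*

$$Q\,\mathcal A_bF=F,\qquad Q\le1/\kappa .$$

*Proof.* The power $(\gamma/\gamma_*)^z$, $z\in\mathbb C$, is an eigenfunction of $\mathcal A_b$ with eigenvalue

$$\frac1{2\pi}\int_0^{2\pi}\frac{|1+be^{is}|}{(1+b\cos s)^z}\,ds=1+\frac{b^2}4(z^2-z+1)+O(b^3).$$

For $z=\alpha+i/2$ with $\alpha\in[0,1]$, the number $z^2-z+1$ has real part at least $1/2$ and imaginary part $\alpha-1/2$. Fix a small $b$. By the intermediate value theorem, the eigenvalue is a real number $\kappa>1$ for some $\alpha$. Then

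$$F_0(\gamma)=(\gamma/\gamma_*)^\alpha\cos\big(\tfrac12\log(\gamma/\gamma_*)\big)$$

satisfies $\mathcal A_bF_0=\kappa F_0$.

Let $F=F_0$ where $|\log(\gamma/\gamma_*)|\le\pi$, and $F=0$ elsewhere. Since $F\ge F_0$ for $|\log(\gamma/\gamma_*)|\le3\pi$, we have $\mathcal A_bF\ge\kappa F$ on $\operatorname{supp}F$. Also, $\mathcal A_bF>0$ on this closed set, including its endpoints. Take $Q=F/\mathcal A_bF$ there and $Q=0$ elsewhere. ∎

### 6.3. Proof of Theorem 1.3

Let $\gamma_0$ be the function $\gamma$ belonging to $T_0$, and let $\gamma_*$ be its value on $\{|x|=3\}$. Take $b,\kappa,F,Q$ from Lemma 6.2 and set

$$L=2+\max\Big(\pi+2,\ \max_Z|\log(\gamma_0/\gamma_*)|\Big),\qquad\lambda=\tfrac12\min(1,\gamma_*e^{-L}).$$

Choose a nondegenerate compact interval $J\subset(0,\lambda)$ such that $F(\gamma_0)>0$ on $\{T_0\in J\}$.

We construct admissible functions $T_k$ inductively. With $\theta_0=1$ and $\theta_{k+1}=\theta_kQ(\gamma_k)$, we consider the measures

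$$\nu_t^k=\theta_kF(\gamma_k)\,\mathcal H^1|_{\{T_k=t\}},\qquad t\in J .$$

Note that $\theta_k\le\kappa^{-k}$ and $m:=\min_{t\in J}\nu_t^0(Z)>0$. Let $\|\cdot\|_*$ be the norm dual to $C^{0,1}(Z)$.

*The inductive step.* Given $T_k$, choose $r_k\le1/4$, with $r_k\le r_{k-1}/2$ if $k\ge1$, such that the direction of $\nabla T_k$ varies by less than $\pi/12$ on every ball $B_{2r_k}(x)$ with $x\in Z$.

Choose a smooth $\beta$ with $0\le\beta\le b$ that equals $b$ on $\{T_k\in J,\ \gamma_k\in\operatorname{supp}F\}$ and is compactly supported in $\operatorname{int}Z\cap\{|\log(\gamma_k/\gamma_*)|<\pi+1\}$. Let $T_{k+1}$ be the corrugation of $T_k$ from Lemma 6.1, with $n$ large.

The weight $\theta_{k+1}$ does not depend on $n$. On $\{T_k\in J\}$ it satisfies $\theta_{k+1}\mathcal A_\beta F(\gamma_k)=\theta_kF(\gamma_k)$. By (6.2) and the Arzelà–Ascoli theorem, we can therefore arrange that

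$$\sup_{t\in J}\|\nu_t^{k+1}-\nu_t^k\|_*\le2^{-k-2}\min(m,\kappa^{-k}r_k^2). \tag{6.4}$$

By (6.1), we can also arrange that $L_k=\max_Z|\log(\gamma_k/\gamma_*)|$ satisfies $L_{k+1}\le\max(\pi+2,L_k)+2^{-k}$. Hence $L_k\le L$ for all $k$.

*The limit problem.* The loads $g_k$ are uniformly bounded, and $g_k\ge2\lambda$. Let $g$ be a weak-$*$ limit along a subsequence, and put $u=-g$. Then $u+t\le-\lambda$ for $t\in J$. Along this subsequence, the functions $w_t^k$ converge locally uniformly to $w_t=S(u+t)-\psi$.

Fix $t\in J$. By (6.4), the measures $\nu_t^k$ converge weakly to a measure $\nu_t$ of mass at least $m/2$. Every $x\in\operatorname{supp}\nu_t$ is a limit of free boundary points of $w_t^k$. Hence $w_t(x)=0$, and nondegeneracy gives $\sup_{B_r(x)}w_t\ge\lambda r^2/4$ for small $r$. Thus $\nu_t$ is supported in $\Omega\cap\partial I(u+t)$.

*The density bound.* Let $x\in Z$ and $r_{k+1}<r\le r_k$. On $B_{2r}(x)$, the gradient of $T_{k+1}$ stays within an angle $\pi/4$ of a fixed direction. So $\{T_{k+1}=t\}\cap B_{2r}(x)$ lies in a $1$-Lipschitz graph, and $\nu_t^{k+1}(B_{2r}(x))\le C\kappa^{-k}r$. Testing with a Lipschitz cutoff and using (6.4), we obtain

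$$\nu_t(B_r(x))\le\nu_t^{k+1}(B_{2r}(x))+\frac2r\sum_{j>k}2^{-j-2}\kappa^{-j}r_j^2\le C\kappa^{-k}r .$$

Therefore $\sup_x\nu_t(B_r(x))/r\to0$ as $r\to0$, and $\nu_t$ vanishes on every set of finite $\mathcal H^1$ measure. Since $\nu_t\ne0$, the free boundary is not $\sigma$-finite for $\mathcal H^1$. ∎

Theorem 1.1 applies to this example. For almost every $t\in J$, the harmonic measure on the free boundary is thus rectifiable, although the free boundary itself is not. In the plane, harmonic measure is always carried by a set of dimension at most one [15]; what Theorem 1.1 adds there is rectifiability and absolute continuity.
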